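# Annealed Gibbs Measures without Laplace's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the annealed Gibbs measure theorem of Le Minh et al. (2025): as the temperature vanishes, a Gibbs measure converges to a mixture of Dirac measures at the global modes, with weights determined by the Hessians. The proof reduces weak convergence to the sign of an integral and reads this sign from the volumes of ellipsoids. It needs no Gaussian integral, no dominated convergence and no estimate of the normalizing constant. The printed theorem omits a condition at infinity that its proof uses, and we show by an example that it is false without such a condition. Our proof works under a weaker condition that is also necessary, so it covers every case in which the statement holds.

## 1 Introduction

Annealing turns the search for all global maxima of an objective $\ell:\mathbb R^d\to\mathbb R$ into the study of a family of probability measures. At temperature $\omega>0$, the Gibbs measure has density
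$$
g_\omega(\xi)=\frac{e^{\ell(\xi)/\omega}}{Z(\omega)},\qquad Z(\omega)=\int_{\mathbb R^d}e^{\ell(\xi)/\omega}\,d\xi. \tag{1}
$$
Its limit as $\omega\to0$, for finitely many non-degenerate global modes, goes back to Hwang (1980). This limit is the main theorem (Theorem 2.2) of Le Minh et al. (2025), who build a multimodal optimization method on it. They derive it through three lemmas from the multivariate Laplace theorem, which they cite without proof. Le Minh et al. (2026) take the same route on a compact domain.

The shortest self-contained proofs that we know compare $e^{\ell/\omega}$ with a Gaussian near each mode. One either rescales by $\sqrt\omega$ and applies dominated convergence (Athreya and Hwang, 2010; see also Bras, 2021), or squeezes the integrand between two Gaussians (e.g. Barbe, 2003, Theorem 1.1). Both arguments find exact equivalents for a numerator and a denominator, although the factor $(2\pi\omega)^{d/2}$ that they compute then cancels.

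Level sets provide another classical route. A Laplace integral can be rewritten as a one-dimensional Laplace transform, using Gelfand–Leray forms (Arnold et al., 1988) or volumes of level sets (Barbe, 2003, Proposition 2.1). An Abelian theorem then gives its asymptotics (Feller, 1971, Section XIII.5). Related work on Gibbs measures uses shrinking tubular neighborhoods (Samansky, 2007) or the coarea formula (De Bortoli and Desolneux, 2021). These tools handle singular problems and rates of convergence, which the present theorem does not require.

We look for a proof that (1) cites no asymptotic theorem, (2) computes no equivalent as $\omega\to0$, and (3) loses no generality.

**Contributions.** We obtain such a proof from three observations.

1. *Signs suffice.* Weak convergence to a probability measure $g_0$ follows if $\mathbb E_{g_0}[f]>0$ implies $\mathbb E_{g_\omega}[f]>0$ for small $\omega$. The constant $Z(\omega)$ does not affect this sign.
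2. *High level sets are nearly unions of ellipsoids.* The limiting weights are the relative volumes of these ellipsoids.
3. *Signs pass from level sets to Gibbs measures.* This takes one inequality.

The quadratic squeeze behind the second observation and the layer-cake formula (Lieb and Loss, 2001, Theorem 1.13) behind the third are classical. Our contribution is to arrange the argument so that only a sign has to pass through the Laplace transform. We have not found this arrangement, or the exact condition at infinity that it yields, in earlier work.

**Outline.** Section 2 states the results, and Section 3 compares the argument with earlier ones. Appendix A contains the entire proof of the theorem. Appendices B and C serve only to show that its hypothesis cannot be weakened.

## 2 Annealing of Gibbs measures

We work under the hypotheses of Le Minh et al. (2025).

**Assumption 2.1.** *The function $\ell$ is twice continuously differentiable, and $Z(\omega)<\infty$ for all $\omega>0$. It attains its maximum at exactly $I\ge1$ points $\xi_1^*,\dots,\xi_I^*$, and each matrix $H_i:=-\nabla^2\ell(\xi_i^*)$ is positive definite.*

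Adding a constant to $\ell$ does not change $g_\omega$, so we take $\max\ell=0$. We fix disjoint closed balls $B_1,\dots,B_I$ of positive radius centered at the modes, and set
$$
K:=B_1\cup\dots\cup B_I,\qquad S_t:=\{\xi:\ell(\xi)>-t\}\quad(t>0).
$$
The Lebesgue measure of a set $A$ is written $|A|$.

### 2.1 The limit measure

The proof in Appendix C of Le Minh et al. (2025) takes the maximum of $\ell$ outside such balls, and needs it to be negative. It thus tacitly assumes the gap condition
$$
\sup_{\xi\notin K}\ell(\xi)<0. \tag{G}
$$
This condition holds, for instance, when $\ell\to-\infty$ at infinity. It is explicit in Athreya and Hwang (2010) and in Hasenpflug et al. (2022, Assumption 3.1). We only need the volume condition
$$
|S_t\setminus K|=o(t^{d/2})\quad\text{as }t\to0. \tag{V}
$$
Condition (G) implies (V), because it makes $S_t\setminus K$ empty for small $t$.

**Theorem 2.2 (Zero-temperature limit).** *Suppose that Assumption 2.1 holds, together with (G) or, more generally, (V). Then, as $\omega\to0$, the measure $g_\omega$ converges weakly to*
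$$
g_0:=\sum_{i=1}^I\tilde c_i\,\delta_{\xi_i^*},\qquad \tilde c_i:=\frac{(\det H_i)^{-1/2}}{\sum_{j=1}^I(\det H_j)^{-1/2}}.
$$

We prove this in Appendix A.

### 2.2 Role of the condition at infinity

Condition (V) excludes only objectives for which the conclusion is false.

**Proposition 2.3.** *Under Assumption 2.1, if $g_\omega$ converges weakly to $g_0$ as $\omega\to0$, then (V) holds.*

Such objectives exist, so the theorem cannot be proved from Assumption 2.1 alone.

**Proposition 2.4.** *On $\mathbb R^2$, the function*
$$
\ell(x,y)=-\frac{x^2}{(1+x^2)^2}-(1+x^2)^2y^2
$$
*satisfies Assumption 2.1, with the origin as its only global mode. However, $g_\omega(\{|x|\ge1\})=1/2$ for every $\omega>0$, so $g_\omega$ does not converge weakly to $\delta_{(0,0)}$.*

The proofs are in Appendices B and C. The introduction of Le Minh et al. (2025) also describes $\ell$ as bounded. This can only mean bounded above, as our example is, since a lower bound would force $Z(\omega)=\infty$.

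## 3 Comparison with Gaussian proofs

The rescaling and squeezing proofs are already short. The simplification comes from proving a weaker intermediate statement, a sign in place of an equivalent, which takes fewer tools (Table 1).

| Step | Gaussian proofs | Appendix A |
|---|---|---|
| Origin of the weights | Gaussian integral | Volume of an ellipsoid |
| Use of Taylor's formula | Limit of integrals over expanding domains | Two inclusions of sets |
| Region far from the modes | Exponential bound, compared with $\omega^{d/2}$ | A constant in inequality (5) |
| Fact needed about $Z(\omega)$ | Its exact equivalent | $0<Z(\omega)<\infty$ |

*Table 1: Ingredients of the two approaches.*

The argument also separates geometry from temperature. Lemma A.1 does not involve $\omega$, and Lemma A.2 involves no derivative of $\ell$. In exchange, it does not describe the Gaussian fluctuations around each mode. The rescaling proof provides these, but they are not part of the theorem.

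## 4 Conclusion

The weights of the annealed Gibbs measure are relative volumes of ellipsoids, and a sign argument carries them from level sets to Gibbs measures. This proves the limit theorem from Taylor's formula and Fubini's theorem. Under Assumption 2.1, the limit holds exactly when the nearly optimal points away from the modes have negligible volume, in the sense of (V).

## References

Arnold, V. I., Gusein-Zade, S. M., and Varchenko, A. N. (1988). *Singularities of Differentiable Maps, Volume II*. Birkhäuser.

Athreya, K. B. and Hwang, C.-R. (2010). Gibbs measures asymptotics. *Sankhyā A*, 72(1):191–207.

Barbe, P. (2003). Approximation of integrals over asymptotic sets with applications to probability and statistics. arXiv:math/0312132.

Bras, P. (2021). Convergence rates of Gibbs measures with degenerate minimum. arXiv:2101.11557.

De Bortoli, V. and Desolneux, A. (2021). On quantitative Laplace-type convergence results for some exponential probability measures, with two applications. arXiv:2110.12922.

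Feller, W. (1971). *An Introduction to Probability Theory and Its Applications, Volume II*. Wiley, 2nd edition.

Hasenpflug, M., Rudolf, D., and Sprungk, B. (2022). Wasserstein convergence rates of increasingly concentrating probability measures. arXiv:2207.08551.

Hwang, C.-R. (1980). Laplace's method revisited: weak convergence of probability measures. *The Annals of Probability*, 8(6):1177–1182.

Le Minh, T., Arbel, J., Forbes, F., and Nguyen, H. D. (2026). A variational framework for modal estimation. arXiv:2602.17956.

Le Minh, T., Arbel, J., Möllenhoff, T., Khan, M. E., and Forbes, F. (2025). Natural variational annealing for multimodal optimization. arXiv:2501.04667.

Lieb, E. H. and Loss, M. (2001). *Analysis*. American Mathematical Society, 2nd edition.

Samansky, E. (2007). *Convergence of Gibbs measures and the behavior of shrinking tubular neighborhoods of fractals and algebraic sets*. PhD thesis, Rice University.

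# Appendices

## A The sign argument

This appendix proves Theorem 2.2, whose hypotheses are in force.

**Notation.** For a bounded measurable function $f$, let $F(t):=\int_{S_t}f(\xi)\,d\xi$. This is finite, since $|S_t|\le e^tZ(1)$.

**Lemma A.1.** *If $f$ is bounded and continuous and $\mathbb E_{g_0}[f]>0$, then $F(t)>0$ for all small $t>0$.*

*Proof.* Let $Q_i(\xi):=\frac12(\xi-\xi_i^*)^TH_i(\xi-\xi_i^*)$. Up to translation, the ellipsoid $\{Q_i<t\}$ is the image of the unit ball under $\sqrt{2t}\,H_i^{-1/2}$. Its volume is therefore $\kappa\tilde c_it^{d/2}$, with $\kappa>0$ independent of $i$ and $t$.

Any neighborhood of $\xi_i^*$ contains both $\{Q_i<t\}$ and $S_t\cap B_i$ once $t$ is small. For the second set, this holds because $\xi_i^*$ is the only maximizer of the continuous function $\ell$ on the compact set $B_i$. By Taylor's formula, $-\ell(\xi)/Q_i(\xi)\to1$ as $\xi\to\xi_i^*$. Hence, for each $a>1$ and all small $t$,
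$$
\{Q_i<t/a\}\subset S_t\cap B_i\subset\{Q_i<at\}. \tag{2}
$$
Since $a>1$ is arbitrary, taking volumes gives
$$
t^{-d/2}\,|S_t\cap B_i|\xrightarrow[t\to0]{}\kappa\tilde c_i. \tag{3}
$$
Now $f=f(\xi_i^*)+o(1)$ uniformly on $S_t\cap B_i$, and $S_t\setminus K$ contributes $o(t^{d/2})$ to $F(t)$ by (V). Thus $t^{-d/2}F(t)\to\kappa\,\mathbb E_{g_0}[f]>0$. ∎

**Lemma A.2.** *If $f$ is bounded and measurable and $F>0$ on $(0,\tau)$ for some $\tau>0$, then $\mathbb E_{g_\omega}[f]>0$ for all small $\omega>0$.*

*Proof.* We have $\omega e^{\ell(\xi)/\omega}=\int_0^\infty\mathbf 1_{S_t}(\xi)\,e^{-t/\omega}\,dt$. Since $fe^{\ell/\omega}$ is integrable, Fubini's theorem gives
$$
\omega\int_{\mathbb R^d}fe^{\ell/\omega}\,d\xi=\int_0^\infty F(t)\,e^{-t/\omega}\,dt, \tag{4}
$$
where the right side converges absolutely. Let $\omega\le1$ and multiply by $e^{\tau/\omega}$. The factor $e^{(\tau-t)/\omega}$ is at least $(\tau-t)/\omega$ for $t<\tau$, and at most $e^{\tau-t}$ for $t\ge\tau$. Therefore
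$$
\omega e^{\tau/\omega}\int_{\mathbb R^d}fe^{\ell/\omega}\,d\xi\ \ge\ \frac1\omega\int_0^\tau(\tau-t)F(t)\,dt-\int_\tau^\infty|F(t)|\,e^{\tau-t}\,dt. \tag{5}
$$
The two integrals on the right are finite and independent of $\omega$, and the first is positive. So the right side is positive for small $\omega$. ∎

*Proof of Theorem 2.2.* Let $h$ be bounded and continuous, and let $\epsilon>0$. The two functions $f_\pm:=\epsilon\pm(h-\mathbb E_{g_0}[h])$ satisfy $\mathbb E_{g_0}[f_\pm]=\epsilon>0$. By Lemmas A.1 and A.2, $\mathbb E_{g_\omega}[f_\pm]>0$ for all small $\omega$. This says that $\big|\mathbb E_{g_\omega}[h]-\mathbb E_{g_0}[h]\big|<\epsilon$. ∎

## B Necessity of the volume condition

*Proof of Proposition 2.3.* Equations (3) and (4) were derived without (V). By (3) and $|K|<\infty$, there is a constant $C$ such that $|S_t\cap K|\le Ct^{d/2}$ for all $t>0$. Taking $f=\mathbf 1_K$ in (4) and substituting $t=\omega s$ gives
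$$
\int_Ke^{\ell/\omega}\,d\xi\le C\omega^{d/2}\int_0^\infty s^{d/2}e^{-s}\,ds=O(\omega^{d/2}).
$$
The measure $g_0$ is carried by the interior of $K$, so weak convergence implies $g_\omega(K)\to1$. Since $e^{\ell/\omega}>e^{-1}$ on $S_\omega$, we obtain
$$
e^{-1}|S_\omega\setminus K|\le\int_{\mathbb R^d\setminus K}e^{\ell/\omega}\,d\xi=\frac{1-g_\omega(K)}{g_\omega(K)}\int_Ke^{\ell/\omega}\,d\xi=o(\omega^{d/2}).
$$
This is (V). ∎

## C Escape of mass to infinity

*Proof of Proposition 2.4.* The function $\ell$ is smooth and non-positive. It vanishes only at the origin, where its Hessian is $\mathrm{diag}(-2,-2)$. With $v(x):=x^2/(1+x^2)^2$, we have
$$
\int_{\mathbb R}e^{\ell(x,y)/\omega}\,dy=\sqrt{\pi\omega}\;\frac{e^{-v(x)/\omega}}{1+x^2}.
$$
Hence $Z(\omega)\le\pi\sqrt{\pi\omega}$, and Assumption 2.1 holds.

Both the function $v$ and the measure $dx/(1+x^2)$ are invariant under $x\mapsto1/x$, so the first marginal of $g_\omega$ is invariant too. This map exchanges $\{0<|x|<1\}$ and $\{|x|>1\}$, which therefore each have mass $1/2$.

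Finally, the bounded continuous function $\min(|x|,1)$ has expectation at least $1/2$ under every $g_\omega$, and expectation $0$ under $\delta_{(0,0)}$. ∎
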